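# A short convergence proof for cyclic and simultaneous methods for the split common fixed point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zong and Tang studied two algorithms, each combining a cyclic step with a simultaneous step, for the split common fixed point problem of demicontractive mappings in Hilbert spaces. We give one short, self-contained proof of weak convergence for both, under their assumptions of solvability, demiclosedness at zero and bounds on the step sizes. Every half-step is read as a step of a single recursion, and one scalar quantity controls the progress, the step length and the residuals. The limit solves the problem whenever the averaging weights are positive. The original statements also admit zero weights, and an example shows that they are false in that case.

**Keywords:** Split common fixed point problem, demicontractive mappings, intermittent control, weak convergence.

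**2020 MSC:** 47H10, 47J25, 90C25.

## 1. Introduction

In many inverse problems, some constraints concern the unknown and others concern its image under a linear operator. Censor and Elfving [7] modeled this situation by the split feasibility problem, and Censor and Segal [8] replaced its convex sets by fixed point sets. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $U_1,\dots,U_t$ and $T_1,\dots,T_r$ be self-mappings of $H_1$ and $H_2$, respectively. The split common fixed point problem (SCFPP) asks for a point $x^*$ with

$$x^*\in\bigcap_{i=1}^t \operatorname{Fix}(U_i)\quad\text{and}\quad Ax^*\in\bigcap_{j=1}^r\operatorname{Fix}(T_j). \tag{1.1}$$

For directed mappings, a parallel algorithm was given in [8] and a cyclic one by Wang and Xu [19]. For demicontractive mappings and $t=r=1$, Moudafi [11] analyzed the iteration

$$u_k=x_k-\gamma A^*(I-T)Ax_k,\qquad x_{k+1}=u_k-\alpha_k(I-U)u_k. \tag{1.2}$$

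Tang, Peng and Liu [15, 16] extended it to finite families. Wang and Cui [18] simplified the analysis of the cyclic version and removed a continuity assumption. Building on their technique, Zong and Tang [20, Theorems 3.2 and 3.6] treated the two versions of (1.2) in which one family is averaged and the other is visited cyclically. They estimate the two half-steps by different lemmas and repeat the argument for the second algorithm.

A second approach, developed by Cegielski [3, 4] and by Cegielski, Reich and Zalas [5, 6], is a calculus of operators. It shows that Landweber transforms, relaxations, averages and suitable products inherit a Fejér-type inequality, the expected fixed points and demiclosedness, and then applies a convergence theorem for sequences of operators. See [4, Example 2.14] and [10, Theorem 2.1] for applications close to the present one. These results can be assembled into a proof of the theorems of [20] with positive weights, but the work then lies in the preservation theorems.

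This note aims at a proof that needs neither the separate estimates nor the calculus. It has two parts.

(i) We prove weak convergence of a one-step recursion, under a bound on its coefficients and the requirement that each constraint be used regularly (Theorem 3.2). The only estimates are the definition of demicontractivity and one application of the Cauchy–Schwarz inequality.

(ii) We observe that, for either algorithm of [20], the sequence $x_0,u_0,x_1,u_1,\dots$ obeys this recursion. This gives both theorems on their full ranges of step sizes (Theorem 3.6). The limit solves (1.1) provided that the weights are positive, a condition that is missing from [20] and cannot be omitted (Example 4.1).

The argument also closes a gap in the choice of subsequences in [20] (Example 4.2).

Our contribution is the arrangement of the proof, and its ingredients are known. Inequality (2.2) is Măruşter's condition [9]. Treating $U_i$ as a constraint whose linear operator is the identity is implicit in the parallel method of [8] and is usual for problems with multiple output sets [13, 17]. When all the linear operators are the identity, the estimates (3.2) and (3.3) amount to the computation for averages in [4, Theorem 3.3], and for projections the recursion is the one studied by Szwarc [14]. The handling of intermittent control follows [1, 2], and the uniqueness of the weak cluster point is Opial's argument [12].

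## 2. Preliminaries

All Hilbert spaces are real. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\Omega$ for the solution set of (1.1). We use without comment that bounded sequences have weakly convergent subsequences, that bounded linear operators preserve weak convergence, and that $\|A^*\|^2=\|A\|^2$ is the spectral radius of $A^*A$.

**Definition 2.1.** Let $\kappa<1$. A self-mapping $S$ of a Hilbert space with $\operatorname{Fix}(S)\neq\emptyset$ is *$\kappa$-demicontractive* if

$$\|Sy-q\|^2\le\|y-q\|^2+\kappa\|y-Sy\|^2\quad\text{for all } y \text{ and all } q\in\operatorname{Fix}(S). \tag{2.1}$$

It is *directed* if (2.1) holds with $\kappa=-1$.

Expanding the square of $Sy-q=(y-q)-(y-Sy)$ turns (2.1) into

$$2\langle y-Sy,\,y-q\rangle\ge(1-\kappa)\|y-Sy\|^2. \tag{2.2}$$

**Definition 2.2.** The mapping $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $Sy=y$.

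## 3. Convergence of iterative algorithms for the SCFPP (1.1)

Each constraint in (1.1) has the form $Bx\in\operatorname{Fix}(S)$, with $(B,S)=(I,U_i)$ or $(B,S)=(A,T_j)$. We therefore consider finitely many pairs $(B_\ell,S_\ell)$, where $B_\ell$ is a bounded linear operator from a Hilbert space $H$ to a Hilbert space $K_\ell$, and $S_\ell:K_\ell\to K_\ell$. Put

$$F=\{p\in H: B_\ell p\in\operatorname{Fix}(S_\ell)\text{ for all }\ell\}.$$

**Algorithm 3.1** (One-step recursion). Given $z_0\in H$ and coefficients $s_{n,\ell}\ge0$, set

$$z_{n+1}=z_n-\sum_\ell s_{n,\ell}\,B_\ell^*(I-S_\ell)B_\ell z_n,\qquad n\ge0. \tag{3.1}$$

**Theorem 3.2.** *Let each $S_\ell$ be $\kappa_\ell$-demicontractive with $I-S_\ell$ demiclosed at zero, and let $F\ne\emptyset$. Suppose that there are constants $\theta<1$, $\varepsilon>0$ and $M\in\mathbb N$ such that*

(a) *$\displaystyle\sum_\ell \frac{s_{n,\ell}\|B_\ell\|^2}{1-\kappa_\ell}\le\theta$ for every $n$;*

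(b) *for every $\ell$ and $n$ there is $n'\in\{n,\dots,n+M\}$ with $s_{n',\ell}\ge\varepsilon$.*

*Then the sequence (3.1) converges weakly to a point of $F$.*

*Proof.* Put

$$v_{n,\ell}=(I-S_\ell)B_\ell z_n,\qquad d_n=z_n-z_{n+1},\qquad e_n=\sum_\ell s_{n,\ell}(1-\kappa_\ell)\|v_{n,\ell}\|^2 .$$

For $p\in F$, inequality (2.2) gives

$$2\langle d_n,z_n-p\rangle=2\sum_\ell s_{n,\ell}\langle v_{n,\ell},B_\ell z_n-B_\ell p\rangle\ge e_n, \tag{3.2}$$

while the Cauchy–Schwarz inequality and (a) give

$$\|d_n\|^2\le\Big(\sum_\ell s_{n,\ell}\|B_\ell\|\,\|v_{n,\ell}\|\Big)^2\le\theta e_n. \tag{3.3}$$

Hence

$$\|z_{n+1}-p\|^2=\|z_n-p\|^2-2\langle d_n,z_n-p\rangle+\|d_n\|^2\le\|z_n-p\|^2-(1-\theta)e_n.$$

So $\|z_n-p\|$ converges for every $p\in F$, the sequence $\{z_n\}$ is bounded, and $e_n\to0$. By (3.3), also $d_n\to0$.

Let $z_n\rightharpoonup z$ along a subsequence. Fix $\ell$, and for each $n$ choose $n'$ as in (b). Then

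$$\|z_{n'}-z_n\|\le\|d_n\|+\dots+\|d_{n+M}\|\to0,\qquad \varepsilon(1-\kappa_\ell)\|v_{n',\ell}\|^2\le e_{n'}\to0 .$$

As $n$ runs through the subsequence, we thus have $B_\ell z_{n'}\rightharpoonup B_\ell z$ and $(I-S_\ell)B_\ell z_{n'}\to0$. Demiclosedness yields $B_\ell z\in\operatorname{Fix}(S_\ell)$. Since $\ell$ was arbitrary, $z\in F$.

If $z$ and $\bar z$ are weak limits of subsequences, both therefore lie in $F$, and

$$2\langle z_n,z-\bar z\rangle=\|z_n-\bar z\|^2-\|z_n-z\|^2+\|z\|^2-\|\bar z\|^2$$

converges. Its limits along the two subsequences agree, so $\langle z,z-\bar z\rangle=\langle\bar z,z-\bar z\rangle$, that is, $z=\bar z$. The bounded sequence $\{z_n\}$ has exactly one weak cluster point, and so converges weakly to it. $\square$

**Remark 3.3.** The quantity $e_n$ bounds from below the progress toward $F$, and it bounds from above both the step length and the residuals in use. No average, Landweber transform or product of the mappings is formed, so no property of such an operator has to be proved. Demiclosedness is applied once, to the given mappings.

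We now turn to the algorithms of Zong and Tang. Write $i(k)=(k\bmod t)+1$ and $j(k)=(k\bmod r)+1$. Let $x_0\in H_1$ and $\gamma,\alpha_k>0$, and let the weights $\eta_j,w_i\ge0$ satisfy $\sum_j\eta_j=\sum_iw_i=1$.

**Algorithm 3.4** (Simultaneous in $T_j$, cyclic in $U_i$; [20, Algorithm 3.1]).

$$u_k=x_k-\gamma\sum_{j=1}^r\eta_jA^*(I-T_j)Ax_k,\qquad x_{k+1}=u_k-\alpha_k(I-U_{i(k)})u_k.$$

**Algorithm 3.5** (Cyclic in $T_j$, simultaneous in $U_i$; [20, Algorithm 3.5]).

$$u_k=x_k-\gamma A^*(I-T_{j(k)})Ax_k,\qquad x_{k+1}=u_k-\alpha_k\sum_{i=1}^tw_i(I-U_i)u_k.$$

**Theorem 3.6.** *Let $U_i$ be $\beta_i$-demicontractive and $T_j$ be $\mu_j$-demicontractive, with all $I-U_i$ and $I-T_j$ demiclosed at zero, and let $\Omega\neq\emptyset$. Put $\beta=\max_i\beta_i$, $\mu=\max_j\mu_j$ and $\lambda=\|A\|^2$. Suppose that, for some $\delta_1,\delta_2>0$,*

$$\gamma\lambda<1-\mu\qquad\text{and}\qquad\delta_1<\alpha_k<1-\beta-\delta_2\quad\text{for all }k.$$

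*Then the sequence $\{x_k\}$ of Algorithm 3.4 or of Algorithm 3.5 converges weakly. Its limit satisfies every constraint in (1.1), except possibly those whose weight in the algorithm is zero. In particular, if the weights are positive, the limit solves the SCFPP (1.1).*

*Proof.* Deleting the mappings of weight zero leaves the iterates unchanged and the problem solvable, so we may assume that the weights are positive.

Take the pairs $(A,T_j)$ with $\kappa=\mu$ and the pairs $(I,U_i)$ with $\kappa=\beta$, so that $F=\Omega$. The sequence $z_{2k}=x_k$, $z_{2k+1}=u_k$ satisfies (3.1), with the following nonzero coefficients.

| | $n=2k$ | $n=2k+1$ |
|---|---|---|
| Algorithm 3.4 | $\gamma\eta_j$ for each $T_j$ | $\alpha_k$ for $U_{i(k)}$ |
| Algorithm 3.5 | $\gamma$ for $T_{j(k)}$ | $\alpha_kw_i$ for each $U_i$ |

The sum in (a) equals $\gamma\lambda/(1-\mu)<1$ for even $n$, and is at most $1-\delta_2/(1-\beta)<1$ for odd $n$. Condition (b) holds with $M=2\max\{t,r\}$ and with $\varepsilon$ equal to $\min\{\gamma,\delta_1\}$ times the smallest weight. Theorem 3.2 now applies. $\square$

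**Corollary 3.7.** *Let all $U_i$ and $T_j$ be directed, with $I-U_i$ and $I-T_j$ demiclosed at zero. Suppose that $\Omega\ne\emptyset$, that the weights are positive, that $\gamma\lambda<2$, and that $\delta_1<\alpha_k<2-\delta_2$ for some $\delta_1,\delta_2>0$ and all $k$. Then Algorithms 3.4 and 3.5 converge weakly to solutions of (1.1).*

*Proof.* Take $\beta=\mu=-1$ in Theorem 3.6. $\square$

These are the usual ranges for directed mappings (compare [10, Theorem 2.1]). They contain the ranges in [20, Corollaries 3.4 and 3.7].

## 4. Examples

The two examples below explain our departures from [20]. In both, $H_1=H_2=\mathbb R$ and $A=I$. Every mapping is a metric projection, and hence is directed and satisfies the demiclosedness assumption.

**Example 4.1** (Zero weights). Theorems 3.2 and 3.6 of [20] allow weights in $[0,1]$. In Algorithm 3.4, take $t=1$, $r=2$, $U_1=T_1=I$, $T_2=0$ and $(\eta_1,\eta_2)=(1,0)$. Then $\Omega=\{0\}$, but $x_0=1$ gives $x_k=1$ for every $k$ and every choice of step sizes. The same happens in Algorithm 3.5 with $t=2$, $r=1$, $U_1=T_1=I$, $U_2=0$ and $(w_1,w_2)=(1,0)$. Thus the exception in Theorem 3.6 is unavoidable.

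**Example 4.2** (The choice of subsequences). The proof of [20, Theorem 3.2] starts from a weakly convergent subsequence $\{x_{k_n}\}$ and extracts, for every $i$, a further subsequence on which $i(k_n)=i$. This need not be possible: if $k_n=tn$, only $i=1$ occurs.

The missing information is not implied by monotonicity of the distances to solutions together with vanishing residuals. Let $T_1=I$, let $U_1$ and $U_2$ be the projections onto $[0,\infty)$ and $(-\infty,0]$, and consider $x_k=u_k=(-1)^k$. The distance to $\Omega=\{0\}$ is constant and $U_{i(k)}u_k=u_k$ for all $k$, yet the sequence diverges. It is not an orbit of the algorithm, because its steps do not tend to zero. In our proof, (3.3) supplies exactly this property.

## 5. Conclusion

Once their half-steps are listed as a single sequence, both algorithms of Zong and Tang are instances of the recursion (3.1). Under the original assumptions on the mappings and step sizes, their weak convergence follows from the two inequalities (3.2) and (3.3) and the classical cluster point argument. When the weights are positive, the limit solves the split common fixed point problem.
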